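# The Exact Scenario Exponent of Regular Scheduling Problems Under Objective Functional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many objective function scenarios are needed to certify a near-optimal schedule in robust optimization under objective functional uncertainty (ObRO). We consider $T$ box-constrained decisions that share one uncertain univariate cost function. The instance is assumed regular: the data are smooth, the reference function is increasing, and the deviation budget levels the nominal cost on one interval without reaching the amplitude or slope limits. We prove that the minimax gap tends to an explicit constant $\Gamma>0$. For each fixed absolute tolerance $\varepsilon\in(0,\Gamma)$, the least number of scenarios is $\exp(TR(\varepsilon)+o(T))$, where $R$ is an explicit rate-distortion function and $R(\varepsilon)\ge\frac12\log(A/\varepsilon)$ for an explicit $A>0$. For small fixed $\varepsilon$ and large $T$, function generation with exact solves stops within $(C/\varepsilon)^{T/2}$ iterations, so another choice of scenarios can improve this bound only in the constant $C$. A simplified 24-slot battery instance is shown to need more than $5\times10^{12}$ scenarios.

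## I. Introduction

Robust optimization (RO) protects a decision against every member of an uncertainty set [2]. When the set is infinite, a standard approach keeps a finite list of scenarios and enlarges it until the resulting lower bound meets the cost of a known decision [3], [4]. Song *et al.* [1] extended this approach to ObRO, where a scenario is an entire cost function. They analyzed the convergence of their function generation algorithm and applied it to battery scheduling with an uncertain degradation curve. Their analysis rests on compactness and gives no rate.

Two streams of work quantify the cost of such approximations. The first gives upper bounds. The packing argument of Mutapcic and Boyd [4] yields $(1+O(T)/\varepsilon)^T$ iterations for $T$ time slots. Turan *et al.* [5] select the scenarios that maximize the lower bound, and estimate their number by covering arguments. The second stream gives lower bounds in related models. Zhang and Sun [6] construct hard instances for dual dynamic programming. Gaubert *et al.* [7] obtain sharp fixed-dimension asymptotics for approximating a smooth function by a maximum of quadratics. Bachoc *et al.* [8] characterize certified black-box Lipschitz optimization up to logarithmic and dimension-dependent factors.

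These results do not say how far function generation can be improved. A scenario has infinitely many degrees of freedom and acts on all time slots at once. It may be chosen with full knowledge of the instance, and it only has to help certify the optimal value. A short list of well-designed curves might therefore seem sufficient.

This paper settles the question for a single uncertain function, box constraints and regular data (Assumption 1). It makes three contributions.

1) We prove a finite-horizon lower bound that applies to every list of scenarios. It follows from a sharp exponential inequality for Lipschitz functions.

2) We construct lists that attain this bound in the exponent. This gives the exact growth rate in $T$, for every regular instance and every fixed tolerance below the limiting minimax gap.

3) We show that function generation takes at most $(C/\varepsilon)^{T/2}$ iterations for small fixed $\varepsilon$ and large $T$. On regular instances, this removes the factor $T^T$ from the bound of [4] and halves its power of $1/\varepsilon$. The new power is optimal among all methods that certify by a list of scenarios.

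Section II states the problem. Section III derives the exponent, and Section IV analyzes function generation. Section V treats a battery example, and Section VI concludes. Logarithms are natural.

## II. Problem formulation

Let $X$ be a compact interval. We study the single-device form of the scheduling model in [1, Sec. V], with a time-invariant known cost and box constraints:

$$
\min_{\boldsymbol x\in X^T}\ \max_{f\in\mathcal N(f^0)}\ V(f,\boldsymbol x),\qquad V(f,\boldsymbol x)=\sum_{t=1}^T\big[w(x_t)+f(x_t)\big]-\mu\mathcal D(f).\tag{1}
$$

The model has the following parts.

1) Costs. The function $w$ is known. The function $f$ is uncertain and is the same in all slots.

2) Penalty. The deviation from the reference function $f^0$ is $\mathcal D(f)=\int_X|f-f^0|$, and its weight is $\mu\ge0$.

3) Uncertainty set. As in [1], $f\in\mathcal N(f^0)$ means

$$
\|f-f^0\|_\infty\le\delta,\qquad \mathcal D(f)\le d,\qquad |f(x)-f(y)|\le L|f^0(x)-f^0(y)|\quad\forall x,y\in X,
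$$

where $\delta,d>0$ and $L>1$. We call such functions *admissible*. The data do not depend on $T$.

Write $F(\boldsymbol x)=\max_fV(f,\boldsymbol x)$ and $v_T=\min_{\boldsymbol x}F(\boldsymbol x)$.

**Definition 1 (Scenario complexity).** The best lower bound obtainable from $m$ scenarios is

$$
v_T(m)=\max_{f^1,\dots,f^m\in\mathcal N(f^0)}\ \min_{\boldsymbol x\in X^T}\ \max_{1\le l\le m}V(f^l,\boldsymbol x).
$$

The scenario complexity $M_T(\varepsilon)$ is the least $m$ with $v_T-v_T(m)\le\varepsilon$.

This is the optimal discretization problem of [5], posed for (1). The extrema exist and $M_T(\varepsilon)$ is finite because $\mathcal N(f^0)$ is compact. The difference $v_T-v_T(1)$ is the minimax gap.

Let $c=w+f^0$ be the nominal cost, and define the level $\lambda$ by $\int_X(\lambda-c)^+=d$. Put

$$
a=L(f^0)'+w',\qquad b=L(f^0)'-w',\qquad B_T=T\lambda-\mu d .
$$

**Assumption 1 (Regularity).**

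- $f^0,w\in C^2(X)$ and $(f^0)'>0$ on $X$.
- The set $\{c\le\lambda\}$ is an interval $I=[p,p+\ell]$, and $c<\lambda$ on $I^\circ=(p,p+\ell)$.
- On $I$ we have $\lambda-c<\delta$, $a>0$ and $b>0$.

Under this assumption, the third condition defining $\mathcal N(f^0)$ says that $w+f$ is Lipschitz with

$$
-b\le(w+f)'\le a\quad\text{a.e.}\tag{2}
$$

The function $f^*=f^0+(\lambda-c)^+$ is admissible, with uniform slack in the amplitude and slope limits. It satisfies $w+f^*=\max\{c,\lambda\}$, so $v_T(1)\ge B_T$.

**Remark 1.** Suppose that the first condition holds and that $c$ has a unique minimizer, which is interior and has $c''>0$. At that point $a=(L-1)(f^0)'$ and $b=(L+1)(f^0)'$. Hence Assumption 1 holds for every sufficiently small $d$. In particular, the results below cover strongly convex nominal problems.

## III. The scenario complexity

### A. A finite-horizon bound

For constants $a,b>0$, define

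$$
\kappa=\frac{ab}{2(a+b)},\qquad u_0=\frac b{a+b},\qquad q(u)=\frac{a+b}2(u-u_0)^2,
$$

$$
\Psi(\beta)=1+\kappa\int_0^1\frac{1-e^{-\beta q(u)}}{q(u)}\,du,\qquad\beta\ge0.\tag{3}
$$

We will use the identities

$$
2\kappa=au_0=b(1-u_0),\qquad \kappa+q(u)=\tfrac12au^2+\tfrac12b(1-u)^2 .
$$

Let $\omega_\beta$ be the measure on $[0,1]$ with density $2\kappa\beta$, an atom of mass $1-u_0$ at $0$, and an atom of mass $u_0$ at $1$.

**Lemma 1.** The function $\Psi$ is increasing and concave, with $\Psi(0)=1$, $\Psi'(0)=\kappa$ and $\Psi'(\infty)=0$. Moreover,

$$
\Psi(\beta)=\int e^{-\beta q}\,d\omega_\beta=\int_0^1\big[1+\beta(a+b)u(1-u)\big]e^{-\beta q(u)}\,du,\tag{4}
$$

$$
0\le\Psi(\beta)-\kappa\sqrt{8\pi\beta/(a+b)}\le1.\tag{5}
$$

*Proof.* The first claims follow from $\Psi'(\beta)=\kappa\int_0^1e^{-\beta q}$.

The middle term of (4) equals $1$ at $\beta=0$. Its derivative in $\beta$ is

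$$
\kappa\int_0^1e^{-\beta q}+\kappa\Big[\int_0^1(1-2\beta q)e^{-\beta q}-(1-u_0)e^{-\beta q(1)}-u_0e^{-\beta q(0)}\Big].
$$

The bracket vanishes because $(u-u_0)e^{-\beta q}$ is a primitive of its integrand. This proves the first equality. The last integrand in (4) equals $2\kappa\beta e^{-\beta q}+\frac d{du}[(u+u_0-1)e^{-\beta q}]$, which proves the second.

Finally, (5) follows from $\int_{\mathbb R}(1-e^{-\beta q})/q=\sqrt{8\pi\beta/(a+b)}$ and $\kappa\int_{\mathbb R\setminus[0,1]}1/q=1$. ∎

By (4),

$$
\pi_\beta(u)=\big[1+\beta(a+b)u(1-u)\big]e^{-\beta q(u)}/\Psi(\beta)
$$

is a probability density on $[0,1]$. The next inequality is the key to the lower bound.

**Lemma 2.** Let $h$ be Lipschitz on $[0,1]$, with $-b\le h'\le a$ and $\int_0^1h=0$. Then $h\le\kappa+q$, and for all $\beta\ge0$,

$$
\int_0^1e^{\beta h(u)}\pi_\beta(u)\,du\le\frac{e^{\beta\kappa}}{\Psi(\beta)}.\tag{6}
$$

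*Proof.* Integration by parts gives $h(u)=\int_0^ush'(s)\,ds-\int_u^1(1-s)h'(s)\,ds$. Therefore

$$
\kappa+q(u)-h(u)=\int_0^us\,(a-h')\,ds+\int_u^1(1-s)(b+h')\,ds .
$$

Both integrals are nonnegative. Let $P(u)$ and $Q(u)$ be the exponentials of $-\beta$ times the first and second integral, respectively. Then $P(0)=Q(1)=1$, $P'\le0$ and $Q\le1$. Differentiation gives

$$
(uPQ)'-P'Q=PQ-(1-u)P'Q+uPQ'=\big[1+\beta(a+b)u(1-u)\big]PQ,
$$

where the terms containing $h'$ cancel. Hence

$$
\Psi(\beta)\int_0^1e^{\beta(h-\kappa)}\pi_\beta=P(1)+\int_0^1(-P')Q\le P(1)+P(0)-P(1)=1.\qquad∎
$$

Equality holds in (6) for every tent, that is, every $h$ with slope $a$ up to some point and slope $-b$ after it.

Now set $\Delta=\ell/T$ and divide $I$ into consecutive closed cells $I_1,\dots,I_T$ of length $\Delta$. Let $\kappa_t$, $\Psi_t$ and $\pi_{t,\beta}$ be formed from the constants $\max_{I_t}a$ and $\max_{I_t}b$.

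**Theorem 1 (Limit of any scenario list).** Under Assumption 1, let $T\ge\mu\ell$. Then $v_T(1)=B_T$ and $v_T\le B_T+\Delta\sum_t\kappa_t$. For all $m\ge1$ and $\beta>0$,

$$
v_T(m)\le B_T+\Delta\sum_{t=1}^T\kappa_t-\frac\Delta\beta\Big(\sum_{t=1}^T\log\Psi_t(\beta)-\log m\Big).\tag{7}
$$

*Proof.* Consider the schedules $x_t=p+(t-1+u_t)\Delta$ with $u_t\in[0,1]$. For an admissible $f$, let $\Delta\cdot h_t(u_t)$ be $(w+f)(x_t)$ minus the mean of $w+f$ over $I_t$. By (2), Lemma 2 applies to $h_t$ with the constants of cell $t$. Since $\int_I(w+f)\le\lambda\ell-d+\mathcal D(f)$,

$$
V(f,\boldsymbol x)\le B_T+\Delta\sum_th_t(u_t)+\Big(\frac T\ell-\mu\Big)(\mathcal D(f)-d)\le B_T+\Delta\sum_th_t(u_t).\tag{8}
$$

Choosing $u_t$ with $h_t(u_t)\le0$ gives $v_T(1)\le B_T$. Choosing $u_t$ as the point $u_0$ of cell $t$, which does not depend on $f$, gives the bound on $v_T$.

Next take $m$ functions attaining $v_T(m)$, with cell functions $h^l_t$. Draw the $u_t$ independently with densities $\pi_{t,\beta}$. By (8) and (6),

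$$
e^{\beta(v_T(m)-B_T)/\Delta}\le\sum_{l=1}^m\mathbb E\,e^{\beta\sum_th_t^l(u_t)}\le m\prod_t\frac{e^{\beta\kappa_t}}{\Psi_t(\beta)} .
$$

Taking logarithms proves (7). ∎

The last step is the standard exponential-moment converse of rate-distortion theory [9]. The density $\pi_\beta$ is what makes it tight here.

### B. The exact exponent

Let $\kappa(x)$ and $\Psi_x$ be formed from $a(x)$ and $b(x)$. Define

$$
\Gamma=\int_I\kappa(x)\,dx,\qquad A=\frac{4\pi\ell}e\exp\Big(\frac1\ell\int_I\log\frac{\kappa(x)^2}{a(x)+b(x)}\,dx\Big),
$$

$$
R(\varepsilon)=\frac1\ell\max_{\beta\ge0}\Big\{\int_I\log\Psi_x(\beta)\,dx-\beta\varepsilon\Big\}.\tag{9}
$$

By Lemma 1, $R$ is finite on $(0,\infty)$ and positive on $(0,\Gamma)$. It is convex and hence continuous.

**Theorem 2 (Exact scenario exponent).** Under Assumption 1, $v_T-v_T(1)\to\Gamma$ as $T\to\infty$. For every $\varepsilon\in(0,\Gamma)$,

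$$
\lim_{T\to\infty}\frac1T\log M_T(\varepsilon)=R(\varepsilon).\tag{10}
$$

Moreover, $R(\varepsilon)\ge\frac12\log(A/\varepsilon)$, and the difference tends to zero as $\varepsilon\to0$.

*Proof.* The lower bound comes from Theorem 1. A matching list is built from tents whose peak positions form a covering code. See Appendix A. ∎

Thus $\Gamma$ is a sharp threshold. For large $T$, one scenario suffices at any tolerance above $\Gamma$, while exponentially many are needed at any tolerance below it.

**Remark 2.** The exponent is not caused by the symmetry between slots. Theorem 1 uses only schedules in $\prod_tI_t$, while the lists of Appendix A work on all of $X^T$. Hence (10) remains valid for any closed feasible sets between these two. It also remains valid for continuous slot costs $w_t\ge w$ with $\sum_t\max_{I_t}(w_t-w)\to0$. For concave $w$, the tangents at the cell midpoints are an example, and they model time-varying linear prices.

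## IV. Iteration count of function generation

The algorithm of [1] starts from the list $\{f^0\}$. In round $k=0,1,\dots$ it performs three steps.

1. Minimize $\max_{0\le l\le k}V(f^l,\boldsymbol x)$ over $X^T$, obtaining a schedule $\boldsymbol x^k$ and the value $LB^k$.
2. Stop if $\min_{l<k}F(\boldsymbol x^l)-LB^k\le\varepsilon$.
3. Otherwise append a maximizer $f^{k+1}$ of $V(\cdot,\boldsymbol x^k)$.

We assume that both optimization problems are solved globally. Their solutions need not be unique. Let $K_T(\varepsilon)$ be the stopping round.

**Theorem 3 (Rate of function generation).** Under Assumption 1, there is a constant $C$, depending on the data but not on $T$ or $\varepsilon$, with the following property. For each fixed $0<\varepsilon<\min\{\Gamma,1\}$ and all sufficiently large $T$, under any tie-breaking,

$$
(A/\varepsilon)^{T/2}e^{-o(T)}\le K_T(\varepsilon)\le(C/\varepsilon)^{T/2}.\tag{11}
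$$

*Proof.* At termination $v_T-LB^k\le\varepsilon$, so $K_T(\varepsilon)+1\ge M_T(\varepsilon)$. Theorem 2 then gives the lower bound. The upper bound follows because near-optimal schedules are almost equally spaced. See Appendix B. ∎

The lower bound concerns the size of the final list. It therefore also applies to warm starts, to adding many functions per round, and to the optimized selection of [5].

## V. Application to battery charging scheduling

### A. A bound without asymptotic terms

**Corollary 1.** Suppose that $f^0$ is affine and strictly increasing and that $c$ is constant, so $I=X$. If $T\ge\mu\ell$ and $\kappa\Delta\le d/\ell\le\delta-\kappa\Delta$, then $v_T=B_T+\kappa\ell$ and

$$
M_T(\varepsilon)\ge(A/\varepsilon)^{T/2}\qquad\text{for all }\varepsilon>0 .
$$

*Proof.* Assumption 1 holds with constant $a$ and $b$. Given $\boldsymbol x$, put

$$
r(y)=\min_t\max\{b(y-x_t),\,a(x_t-y)\},\qquad \bar h=d/\ell+\kappa\Delta,\qquad f=f^0+(\bar h-r)^+ .
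$$

This function satisfies the amplitude and slope limits. The set $\{r\le s\}$ has length at most $\min\{\ell,Ts/(2\kappa)\}$. Integrating over $0\le s\le\bar h$ and using $\bar h\ge2\kappa\Delta$ gives $\mathcal D(f)\le\ell(\bar h-\kappa\Delta)=d$. So $f$ is admissible, and

$$
F(\boldsymbol x)\ge T(c+\bar h)-\mu d=B_T+\kappa\ell .
$$

Together with Theorem 1, this determines $v_T$. Now (7) gives $\log M_T(\varepsilon)\ge T(\log\Psi(\beta)-\beta\varepsilon/\ell)$. Apply (5) with $\beta=\ell/(2\varepsilon)$. ∎

### B. Numerical example

We take from [1] the parameters $T=24$, $X=[0,0.04]$, $\delta=0.05$, $d=10^{-3}$, $L=1.5$, $\mu=0.1$ and $\varepsilon=10^{-2}$. We replace its degradation curve by the chord $f^0(x)=43.4x$, use the linear charging benefit $w(x)=-43.4x$, and omit the network and state-of-charge limits. Then

$$
a=21.7,\quad b=108.5,\quad \kappa\Delta\approx0.0151,\quad d/\ell=0.025,\quad \Gamma\approx0.362,\quad A>0.116 .
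$$

Corollary 1 gives

$$
M_{24}(10^{-2})>11.6^{12}>5\times10^{12}.
$$

Even the best list of $10^6$ functions leaves a gap above $0.036$.

The experiment in [1] stops after 79 iterations. It has a different known cost and additional constraints, and it certifies a 20-segment approximation of the model, so the two findings are consistent. In the present example an optimal schedule is explicit, namely $x_t=(t-\frac16)\Delta$. The expense lies entirely in certifying it by scenarios.

## VI. Conclusion

For regular scheduling problems with one uncertain cost function, we have determined the exact exponential growth rate of the number of scenarios needed for a given absolute tolerance. Function generation attains the optimal form $(C/\varepsilon)^{T/2}$ for small fixed $\varepsilon$ and large $T$. We have not determined its own exact exponent. A subexponential certificate for these problems must use a relaxation other than a list of objective functions.

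## Appendix A: Proof of Theorem 2

We need three lemmas. Mutual information is denoted by $\mathrm{MI}$.

**Lemma 3 (Type covering [9], [10, Lemma 9.1]).** Let $S$ be continuous on $[-K,K]\times[0,1]$. Suppose that every finitely supported random variable $Y\in[-K,K]$ can be coupled with some $U\in[0,1]$ so that $\mathbb ES(Y,U)\ge s_0$ and $\mathrm{MI}(Y;U)\le r$. Then, for each $\eta>0$ and all large $n$, there are at most $e^{n(r+\eta)}$ words in $[0,1]^n$ such that every $\boldsymbol y\in[-K,K]^n$ has a word $\boldsymbol u$ with $\sum_iS(y_i,u_i)\ge n(s_0-\eta)$.

The cited lemma treats finite alphabets and one type class, with distortion $\max_{u'}S(y,u')-S(y,u)$. The form above follows by rounding both variables to fine grids and taking the union over the polynomially many types. Rounding $U$ does not increase mutual information.

**Lemma 4 (Block code).** Fix constants $a,b,\beta,\eta>0$, and put $\xi=\Psi'(\beta)/\Psi(\beta)$ and $r=\log\Psi(\beta)-\beta\xi$. There are an integer $N\ge1$ and a family of at most $e^{N(r+\eta)}$ Lipschitz functions $\psi$ on $[0,N]$, with $\psi(0)=\psi(N)=0$ and $-b\le\psi'\le a$, having the following property. For every finite multiset $Z\subset[0,N]$, some member satisfies

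$$
\sum_{z\in Z}\psi(z)-\int_0^N\psi\ \ge\ N(\kappa-\xi-\eta).\tag{12}
$$

*Proof.* Call $H(s)=s+\phi-k(s)$ a *ramp* if $\phi\in\mathbb R$ and $k$ is nondecreasing and integer-valued. Integration by parts shows that the left side of (12) is $\int\psi'H$ for the ramp $H(s)=s-\#\{z\in Z:z\le s\}$. It thus suffices to find a small family of slope functions $\sigma$, with values in $[-b,a]$ and $\int\sigma=0$, such that every ramp has a large score $\int\sigma H$ for some member.

*Step 1: One cell.* Let $H(s)=s-k(s)$ on $[0,1]$. Put $y=\frac12+\int_0^1H$, and let $\hat y$ be the point of $[0,1]$ nearest to $y$. Let $\sigma_u$ equal $a$ before $u$ and $-b$ after $u$. With $\rho(y,u)=\max\{b(y-u),a(u-y)\}$, we claim that

$$
\int_0^1\sigma_uH\ \ge\ S(y,u):=\kappa+q(u)-\rho(\hat y,u)+(a+b)(y-\hat y)(u-u_0).\tag{13}
$$

Set $G(u)=\int\sigma_uH-\kappa-q(u)$. Then

$$
G(0)=-by,\qquad G(1)=a(y-1),\qquad G'=b-(a+b)k .
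$$

So $G$ is concave, with slope at least $b$ while $k\le0$ and at most $-a$ afterwards. Consequently

$$
G(u)\ge\min\{G(0)+bu,\ G(1)+a(1-u)\}=-\rho(y,u),
$$

which is (13) for $y\in[0,1]$. For other $y$, (13) is exactly the chord bound $G(u)\ge(1-u)G(0)+uG(1)$.

*Step 2: A test channel.* For $\gamma\ge0$ and $\hat y\in[0,1]$, consider the measure

$$
\nu_{\hat y}(du)=e^{-\gamma\rho(\hat y,u)}\,\omega_\gamma(du).
$$

Its atom at $0$ and its density on $(0,\hat y)$ have total mass $1-u_0$. Its density on $(\hat y,1)$ and its atom at $1$ have total mass $u_0$. Hence it is a probability measure.

Given a finitely supported $Y$, draw $U$ from $\nu_{\hat Y}$. If $\hat Y=1$, then $U=1$ with probability $u_0$, so the conditional mean of $U$ is at least $u_0$. If $\hat Y=0$, it is similarly at most $u_0$. The last term of (13) therefore has nonnegative mean, and

$$
\mathbb ES(Y,U)\ge\kappa-E(\gamma),\qquad E(\gamma):=\mathbb E\big[\rho(\hat Y,U)-q(U)\big].
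$$

By (4), $e^{-\gamma q}\omega_\gamma/\Psi(\gamma)$ is a probability measure. Mutual information is at most the mean relative entropy of $\nu_{\hat Y}$ with respect to this fixed measure. Thus

$$
0\le\mathrm{MI}(Y;U)\le\log\Psi(\gamma)-\gamma E(\gamma).\tag{14}
$$

The function $E$ is continuous, and $E(0)=2\kappa-\kappa=\kappa>\xi$. By (14) and (5), $E(\gamma)<\xi$ for large $\gamma$. Choose $\gamma$ with $E(\gamma)=\xi$. The concave function $\log\Psi(\gamma)-\gamma\xi$ is maximized at $\beta$. So this coupling has $\mathbb ES(Y,U)\ge\kappa-\xi$ and $\mathrm{MI}(Y;U)\le r$.

*Step 3: Ramps on $[0,n]$ with $\phi=0$.* Each unit cell of such a ramp has the form in Step 1, with a parameter $y_i$. Fix a small $\theta\in(0,1)$ and $K\ge1$ with $\min\{a,b\}(K-\frac12)\ge\kappa/\theta$. Call a cell *heavy* if $|y_i|>K$. On a heavy cell, one of the constant slopes $a$ and $-b$ scores at least $\kappa/\theta$.

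Apply Lemma 3, and turn each word into the concatenation of $\sigma_{u_1},\dots,\sigma_{u_n}$. Add the zero function. Then add all functions obtained by overwriting at most $\lceil\theta n\rceil$ cells with the constants $a$ or $-b$. For small $\theta$ and large $n$, the resulting family $\mathcal C_0$ has at most $e^{n(r+2\eta)}$ members.

If more than $\lceil\theta n\rceil$ cells are heavy, an overwritten zero function scores at least $n\kappa$. Otherwise, replace each heavy $y_i$ by $u_0$, select a word by Lemma 3, and overwrite the heavy cells. Nothing is lost on these cells, since $S(u_0,u)\le\kappa$. In both cases some member of $\mathcal C_0$ scores at least $n(\kappa-\xi-\eta)$.

*Step 4: Arbitrary $\phi$.* Translate $\mathcal C_0$ by each of $0,\frac1n,\dots,\frac{n-1}n$, and extend by zero to $[0,n+1]$. This gives a family $\mathcal C_1$ of size at most $n|\mathcal C_0|$. For one of these shifts, the sum of the shift and $\phi$ is within $1/n$ of an integer. Hence every ramp on $[0,n+1]$ has a member of $\mathcal C_1$ with score at least

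$$
s_1=n(\kappa-\xi-\eta)-\max\{a,b\}.
$$

*Step 5: Zero integral.* This step is a vertex argument of Shapley–Folkman type [11]. Put $N=n(n+1)$. Let $\mathcal P$ be the polytope of concatenations of $n$ members of $\operatorname{conv}\mathcal C_1$, and let $\mathcal P_0=\{\sigma\in\mathcal P:\int\sigma=0\}$. The zero function lies in $\mathcal P_0$. Adding a constant to a ramp gives a ramp, so linear programming duality yields

$$
\max_{\sigma\in\mathcal P_0}\int\sigma H=\min_{\phi\in\mathbb R}\ \max_{\sigma\in\mathcal P}\int\sigma\,(H+\phi)\ \ge\ ns_1 .
$$

The maximum is attained at a vertex of $\mathcal P_0$. Such a vertex is either a vertex of $\mathcal P$ or the unique intersection of the hyperplane with an edge of $\mathcal P$. An edge of a product of polytopes varies in only one factor. Thus $\mathcal P_0$ has at most $(n+1)|\mathcal C_1|^{n+1}$ vertices.

For large $n$, the primitives of these vertices satisfy the lemma with $3\eta$ in place of $\eta$. Since $\eta$ was arbitrary, the proof is complete. ∎

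The next lemma converts small perturbations into admissible functions.

**Lemma 5 (Restoring the budget).** Under Assumption 1, fix a compact set $I'\subset I^\circ$ and constants $C_0,\gamma,\eta>0$. There are admissible functions $f^+,f^-$ such that the following holds for all large $T$. Let $\psi$ be Lipschitz on $X$ and zero outside $I'$, with $|\psi|\le C_0/T$ and $-b+\gamma\le\psi'\le a-\gamma$ a.e. on $I$. Then there is an admissible $f_\psi$ such that, for all $\boldsymbol x\in X^T$,

$$
\max_{f\in\{f_\psi,f^+,f^-\}}V(f,\boldsymbol x)\ \ge\ B_T+\sum_t\psi(x_t)-\frac1\Delta\int\psi-\eta.\tag{15}
$$

*Proof.* Fix a Lipschitz $\chi\ge0$ with compact support in $I^\circ$ and $\int\chi=1$. Put

$$
f_\psi=f^*+\psi-\Big(\int\psi\Big)\chi .
$$

The difference $f^*-f^0$ is bounded away from zero on compact subsets of $I^\circ$. For large $T$ we therefore have $f_\psi\ge f^0$ and $\mathcal D(f_\psi)=d$. The amplitude and slope limits hold because of the assumed slack.

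Write $\alpha=\frac1T\sum_t\chi(x_t)$ and $\theta=\min\{\frac12,\eta/C_0\}$. Then

$$
V(f_\psi,\boldsymbol x)\ge B_T+\sum_t\psi(x_t)-\frac1\Delta\int\psi-C_0|\ell\alpha-1| .
$$

This proves (15) when $|\ell\alpha-1|\le\theta$.

For the remaining schedules, choose Lipschitz functions $\zeta^\pm:X\to[0,1]$, with integrals $\ell^\pm$, as follows:

- $\zeta^+=1$ on a neighborhood of $I$ in $X$, and $\ell^+<\ell/(1-\theta)$;
- $\zeta^-$ has compact support in $I^\circ$, and $\ell^->\ell/(1+\theta)$.

Put $f^\pm=f^*\pm\tau(\zeta^\pm-\ell^\pm\chi)$. For a small fixed $\tau>0$, both functions are admissible with $\mathcal D(f^\pm)=d$, and $c\ge\lambda+\tau$ outside the chosen neighborhood of $I$. Hence $w+f^\pm\ge\lambda\pm\tau(1-\ell^\pm\chi)$ on $X$, which gives

$$
V(f^\pm,\boldsymbol x)\ge B_T\pm\tau T(1-\ell^\pm\alpha).
$$

If $|\ell\alpha-1|>\theta$, one of these values exceeds $B_T$ by a fixed positive multiple of $T$. The right side of (15) is at most $B_T+2C_0$, so (15) holds for large $T$. ∎

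*Proof of Theorem 2.* Fix $\varepsilon\in(0,\Gamma)$, and let $\beta>0$ attain (9). Form $\xi(x)$ and $r(x)\ge0$ as in Lemma 4 from $a(x)$ and $b(x)$. The optimality of $\beta$ gives $\int_I\xi=\varepsilon$ and $\int_Ir=\ell R(\varepsilon)$.

Fix $\eta>0$. Choose a compact interval $I'\subset I^\circ$, divide it into finitely many closed pieces, and assign to each piece constants $0<\tilde a<a$ and $0<\tilde b<b$. By continuity, this can be done so that the corresponding step functions satisfy

$$
\int_{I'}(\tilde\kappa-\tilde\xi)\ge\Gamma-\varepsilon-\eta,\qquad\int_{I'}\tilde r\le\ell R(\varepsilon)+\eta .
$$

Apply Lemma 4 on each piece, and fill the piece with as many consecutive blocks of length $N\Delta$ as fit. The unused length is $O(\Delta)$. On a block starting at $y$, place a function $x\mapsto\Delta\,\psi_0((x-y)/\Delta)$ with $\psi_0$ in the family of that piece. Use zero outside the blocks.

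All functions $\psi$ obtained in this way satisfy the hypotheses of Lemma 5 with common constants. The logarithm of their number is at most $\Delta^{-1}\int_{I'}(\tilde r+\eta)$. For any schedule, applying (12) in each block gives one of them with

$$
\sum_t\psi(x_t)-\frac1\Delta\int\psi\ \ge\ \int_{I'}(\tilde\kappa-\tilde\xi-\eta)-O(\Delta).
$$

List $f^+$, $f^-$ and all the $f_\psi$. Since $\eta$ was arbitrary, we conclude that for every $\eta>0$ and all large $T$ there is an $m$ with

$$
\log m\le T(R(\varepsilon)+\eta),\qquad v_T(m)\ge B_T+\Gamma-\varepsilon-\eta.\tag{16}
$$

Letting $\varepsilon,\eta\to0$ in (16) gives $\liminf(v_T-B_T)\ge\Gamma$. Theorem 1 gives the reverse bound for the limit superior, because $\Delta\sum_t\kappa_t\to\Gamma$. Hence $v_T-v_T(1)\to\Gamma$.

Applying (16) at tolerances $\varepsilon'\uparrow\varepsilon$ now gives $\limsup\frac1T\log M_T(\varepsilon)\le R(\varepsilon)$. Conversely, (7) with $m=M_T(\varepsilon)$ yields

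$$
\Delta\log M_T(\varepsilon)\ge\int_I\log\Psi_x(\beta)\,dx-\beta\varepsilon-o(1)=\ell R(\varepsilon)-o(1).
$$

This proves (10).

Finally, replace $\Psi_x$ in (9) by its lower bound from (5). The maximum is then attained at $\beta=\ell/(2\varepsilon)$ and equals $\frac12\log(A/\varepsilon)$. The ratio of $\Psi_x$ to this lower bound tends to $1$ uniformly on $I$ as $\beta\to\infty$, and the maximizer in (9) tends to infinity as $\varepsilon\to0$. This proves the last assertion. ∎

## Appendix B: Proof of Theorem 3

Here $C$ denotes constants that depend only on the data and may change from line to line. The $O(\cdot)$ terms and the thresholds for $T$ may also depend on $s$, but not on the schedule.

Given $\boldsymbol x$, project its entries onto $I$ and sort them as $y_1\le\dots\le y_T$. Put $y_0=p$ and $y_{T+1}=p+\ell$. Define the normalized gaps $g_t=(y_{t+1}-y_t)/\Delta$ for $0\le t\le T$.

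**Lemma 6 (Spacing of near-optimal schedules).** Under Assumption 1, fix $s\in(0,1]$. For all large $T$,

$$
F(\boldsymbol x)\le v_T+2s\quad\Longrightarrow\quad\sum_{t=0}^T|g_t-1|\le C\sqrt s\,T .
$$

*Proof.* Choose a Lipschitz $\theta:X\to[0,1)$ with compact support in $I^\circ$ and $\int_I(1-\theta)\le s$. Put $W=\theta\kappa$. The function $u_0=b/(a+b)$ is $C^1$ on $I$, with values in $(0,1)$. For $y\in I$, define

$$
z_t(y)=\frac1\Delta\max\Big\{\frac{y_t-y}{u_0(y)},\ \frac{y-y_t}{1-u_0(y)}\Big\},\qquad z=\min\{2,z_1,\dots,z_T\}.
$$

Let $\psi=\Delta W(1-2z)$ on $I$ and $\psi=0$ elsewhere.

The inequality $z_t(y)\le2$ implies $|y-y_t|\le2\Delta$. Using $2\kappa=au_0=b(1-u_0)$, we find that $\psi'$ is almost everywhere within $O(\Delta)$ of one of $\theta a$, $-\theta b$ and $0$. Since $\max\theta<1$, Lemma 5 applies with constants independent of $\boldsymbol x$.

We have $\psi(x_t)=\Delta W(y_t)$ for every $t$. Also,

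$$
2z-1=1-2(1-z)^++2(z-1)^+,\qquad(1-z)^+\le\sum_t(1-z_t)^+ .
$$

If $u_0$ is frozen at $y_t$, then $(1-z_t)^+$ becomes a triangle of height $1$ and base $\Delta$. Therefore $2\int_IW(1-z_t)^+\le\Delta W(y_t)+O(\Delta^2)$. Summing over $t$ gives

$$
\sum_t\psi(x_t)-\frac1\Delta\int\psi\ \ge\ \int_IW+2\int_IW(z-1)^+-O(\Delta).
$$

By the choice of $\theta$, the right side is at least $\Gamma+2(\min_I\kappa)\int_I(z-1)^+-Cs$ for large $T$. Use Lemma 5 with $\eta=s$, together with $v_T\le B_T+\Gamma+s$. If $F(\boldsymbol x)\le v_T+2s$, we obtain $\int_I(z-1)^+\le Cs$. Hence the set $\{z\ge1+\sqrt s\}$ has length at most $C\sqrt s$.

A point $y$ of the $t$-th gap with $z(y)<1+\sqrt s$ lies within $(1+\sqrt s)\Delta(1-u_0(y))$ of the left end or within $(1+\sqrt s)\Delta u_0(y)$ of the right end. Across this gap, $u_0$ varies by $O(g_t\Delta)$. Such points therefore occupy a length of at most $(1+\sqrt s)\Delta+O(g_t\Delta^2)$. It follows that

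$$
\Delta\sum_t(g_t-1-\sqrt s)^+\le C\sqrt s+O(\Delta).
$$

Thus $\sum_t(g_t-1)^+\le C\sqrt s\,T$ for large $T$. Since $\sum_t(g_t-1)=-1$, the lemma follows. ∎

*Proof of the upper bound in Theorem 3.* We combine the separation argument of [4] with a division into suboptimality layers, as used in Lipschitz optimization [8].

Let $\Lambda=\max_X(|w'|+L(f^0)')$. Let $\operatorname{dist}$ be the $\ell_1$ distance between schedules, minimized over permutations of the entries. Both $V(f,\cdot)$ and $F$ are $\Lambda$-Lipschitz for this distance. If the algorithm does not stop in round $k$, then for each $l<k$,

$$
\Lambda\operatorname{dist}(\boldsymbol x^k,\boldsymbol x^l)\ \ge\ V(f^{l+1},\boldsymbol x^l)-V(f^{l+1},\boldsymbol x^k)\ \ge\ F(\boldsymbol x^l)-LB^k.\tag{17}
$$

The last quantity exceeds $\varepsilon$ and is at least $F(\boldsymbol x^l)-v_T$.

*Rounding.* For $s\in(0,1]$, let $G=\lceil4\Lambda\ell/s\rceil$. Round each entry toward $p$ onto the grid $p+(\Delta/G)\mathbb Z$. The schedule stays in $X^T$ and moves by at most $s/(4\Lambda)$. So schedules at distance greater than $s/(2\Lambda)$ have different rounded multisets.

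*Counting.* If $F(\boldsymbol x)\le v_T+s$, Lemma 6 applies to the rounded schedule. Its multiset is determined by two objects.

- The first is the integer vector $(G(g_t-1))_{t=0}^T$. Its $\ell_1$ norm is at most $n_1=\lceil CT/\sqrt s\rceil$. For large $T$, there are at most $2^{T+1}\binom{n_1+T+1}{T+1}\le(C/\sqrt s)^T$ such vectors.
- The second is the multiset of entries outside $I$. Each such entry produces a zero gap, so there are at most $j=\lceil C\sqrt s\,T\rceil$ of them. They lie among $n_2\le CT/s$ grid points. For large $T$, this gives at most $\binom{n_2+j}{j}\le(Cs^{-3/2})^j\le C^T$ possibilities.

Hence the set $\{F\le v_T+s\}$ has at most $(C/\sqrt s)^T$ rounded multisets.

*Layers.* Let $s_i=2^i\varepsilon$ for all $i\ge0$ with $s_i\le1$. Assign each nonterminal iterate to the smallest $i$ with $F-v_T\le s_i$, if there is one. By (17), two iterates in layer $i$ are more than $s_i/(2\Lambda)$ apart. So this layer contains at most $(C/\sqrt{s_i})^T$ iterates.

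The unassigned iterates have $F-v_T>\frac12$. By (17), they have distinct rounded multisets on the grid for $s=1$. This grid has at most $CT$ points in $X$, so there are at most $C^T$ such iterates.

The number of layers does not depend on $T$. Summing over them gives $K_T(\varepsilon)\le(C/\varepsilon)^{T/2}$ for all large $T$. ∎
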